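# FINITE TERMINATION OF P-EXTRA FOR DECENTRALIZED CONVEX FEASIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The decentralized proximal algorithm P-EXTRA is called exact because its iterates tend to a solution. We ask whether it ever finishes. Suppose that the agents hold arbitrary closed convex sets whose intersection contains a ball. With the standard mixing matrices $W$ and $\tilde W=(I+W)/2$ on any connected network, we prove that all projections are inactive after $O(\kappa^2\log^5\kappa)$ iterations, where $\kappa$ measures the initial distance to the ball relative to its radius. The constant depends only on the mixing matrices. From then on, the network average is constant and exactly feasible. Up to the logarithm, the dependence on $\kappa$ is optimal among linear-span projection methods. An admissible pair $(W,\tilde W)$ gives finite termination on all such problems if and only if $\det(\lambda^2I-\lambda(I+W)+\tilde W)$ has no zero in $(0,1)$.

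***Index Terms*—** Multi-agent network, convex feasibility, P-EXTRA, finite termination

## 1. INTRODUCTION

We study $n\ge2$ agents that communicate over a connected graph in order to

$$\text{find }\ x\in X=X_1\cap\dots\cap X_n, \tag{1}$$

where the closed convex set $X_i\subseteq\mathbb R^p$ is known only to agent $i$. Shi, Ling, Wu and Yin [1] list such constraints among the uses of their algorithm PG-EXTRA. For (1), it reduces to P-EXTRA, its proximal steps become projections, and its step size drops out.

Their analysis gives $o(1/k)$ squared residuals. No residual rate shows that a feasible point is ever produced, since the iterates may approach $X$ from outside. However, P-EXTRA has a second mixing matrix, which gives it inertia. We determine exactly when this inertia carries it into $X$.

### 1.1. Related Work

Decentralized projection methods such as projected consensus [2] and distributed Dykstra splitting [3] come with asymptotic guarantees, as does the recent accelerated PG-EXTRA [4]. Constraints consensus [5] is finite, but it transmits the constraints themselves.

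Finite centralized methods include the perceptron [6] and its generalizations [7], and projection methods with prescribed perturbations or relaxations [8, 9]. The closest results concern unmodified splitting methods. Spingarn [10] proved that his method of partial inverses is finite for half-spaces with a common interior point. Bauschke, Dao, Noll and Phan [11] extended this to the Douglas–Rachford method under Slater's condition, for an affine subspace and a locally polyhedral set, or a hyperplane and an epigraph. Further cases appear in [12]. These theorems restrict the sets and give no iteration count. Applied to (1) in product space, they also need a global average at every step. On a graph, the iterates keep oscillating after the last active projection, so finite convergence of the iterates cannot be expected.

We borrow several ideas. Testing monotonicity against positive combinations of iterates comes from [10, 11] and from multiplier theory [13]. The absence of positive characteristic roots is a classical oscillation criterion [14]. Recursions with nonnegative coefficients are studied in [15], and recovering a consensus value by a polynomial filter comes from [16].

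### 1.2. Contributions and Paper Organization

Section 2 isolates a damping condition on the mixing matrices, which the standard choice always satisfies. Section 3 treats problems in which $X$ has an interior point. Under the damping condition, Theorem 1 proves finite termination for arbitrary closed convex sets, with a dimension-free bound that is optimal in $\kappa$ up to logarithms among linear-span methods. Theorem 2 shows that the condition is necessary. For the standard choice, Theorem 3 determines when every individual iterate also becomes feasible. Section 4 gives an exact example. We do not estimate how the constants depend on the network, and we do not know whether the logarithms are needed.

### 1.3. Notation

The rows of $\mathbf x\in\mathbb R^{n\times p}$ are the local copies $x_{(i)}$, and their average is $\bar x$. Norms are Euclidean or Frobenius, and $\|\mathbf x\|_{\tilde W}^2=\langle\mathbf x,\tilde W\mathbf x\rangle$. Let $J=\mathbf 1\mathbf 1^{\mathrm T}/n$, let $\mathbf X=X_1\times\dots\times X_n$, and let $\Pi$ be the projection onto $\mathbf X$. The forward shift is $S\mathbf x^k=\mathbf x^{k+1}$. Positive constants $C,c$, and those implied by $O(\cdot)$, may change between occurrences. Outside Section 3.4 they depend only on $W$ and $\tilde W$.

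## 2. ALGORITHM DEVELOPMENT

### 2.1. P-EXTRA with Projections

From an arbitrary $\mathbf x^0$, P-EXTRA sets $\mathbf x^{1/2}=W\mathbf x^0$ and, for $k\ge0$,

$$\mathbf x^{k+1}=\Pi(\mathbf x^{k+1/2}),\qquad \mathbf x^{k+3/2}=W\mathbf x^{k+1}+\mathbf x^{k+1/2}-\tilde W\mathbf x^k. \tag{2}$$

We use the hypotheses of [1].

**Assumption 1 (Mixing matrices)** *$W$ and $\tilde W$ are symmetric, and their off-diagonal entries vanish outside the edges of the network. Moreover, $\mathrm{null}\{\tilde W-W\}=\mathrm{span}\{\mathbf 1\}$, $\tilde W\mathbf 1=\mathbf 1$, $\tilde W\succ0$, and $(I+W)/2\succeq\tilde W\succeq W$.*

Define the projection correction $\mathbf g^k=\mathbf x^{k-1/2}-\mathbf x^k$ for $k\ge1$. It satisfies

$$\langle\mathbf g^k,\mathbf y-\mathbf x^k\rangle\le0\quad\text{for all }\mathbf y\in\mathbf X. \tag{3}$$

With $U=(\tilde W-W)^{1/2}$ and $\mathbf q^0=U\mathbf x^0$, the recursion (2) becomes

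$$\mathbf x^{k+1}+\mathbf g^{k+1}=\tilde W\mathbf x^k-U\mathbf q^k,\qquad \mathbf q^{k+1}=\mathbf q^k+U\mathbf x^{k+1}. \tag{4}$$

Put $\Phi(z)=z^2I-z(I+W)+\tilde W$. Every solution of (4) satisfies

$$\Phi(S)\mathbf x^k=\mathbf g^{k+1}-\mathbf g^{k+2},\qquad J(\mathbf x^k-\mathbf x^{k+1})=J\mathbf g^{k+1}. \tag{5}$$

We have $\Phi(z)\mathbf 1=(1-z)^2\mathbf 1$. Let $\Phi_\perp$ be the restriction of $\Phi$ to $\mathbf 1^\perp$, and let $\chi=\det\Phi_\perp$, a monic polynomial of degree $2n-2$.

Call $(W,\tilde W)$ **underdamped** if $\det\Phi(\lambda)\neq0$ for $0<\lambda<1$. Since $\Phi_\perp(0)$ and $\Phi_\perp(1)$ are positive definite, this is equivalent to $\Phi_\perp\succ0$ on $[0,1]$.

### 2.2. Special Cases

Let $\tilde W=(1-\theta)W+\theta I$ satisfy Assumption 1. An eigenvalue $\omega\ne1$ of $W$ contributes a quadratic factor to $\chi$. That factor has its vertex in $(0,1)$, is positive at $0$ and $1$, and has discriminant $(1-\omega)(1-\omega-4\theta)$. The pair is therefore underdamped exactly when

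$$\theta>(1-\lambda_{\min}(W))/4.$$

The standard choice $\theta=1/2$ always qualifies.

In contrast, let $W_0\succ0$ be a mixing matrix and allow two-hop links. The pair $W=2W_0-I$, $\tilde W=W_0^2$ gives the recursion of Proximal-Tracking (see [17, Lemma 4]). Here $\Phi(z)=(zI-W_0)^2$, so this pair is not underdamped.

## 3. CONVERGENCE ANALYSIS

**Assumption 2 (Interior point)** *$X$ contains a ball with center $u$ and radius $\rho>0$. We write $\kappa=2+\|\mathbf x^0-\mathbf 1u^{\mathrm T}\|/\rho$.*

Damping enters through the following lemma.

**Lemma 1 (Positive filter)** *Under Assumption 1, the zeros of $\chi$ lie in the open unit disc. If the pair is underdamped, then $\chi$ divides a polynomial $P(z)=\sum_{l=0}^m\pi_lz^l$ with $0<\pi_0<\dots<\pi_m=1$.*

**Theorem 1** *Let Assumptions 1–2 hold, and let the pair be underdamped. There is an integer $T\le C\kappa^2\log^5\kappa$ such that $\mathbf g^k=0$ for all $k\ge T$. Moreover, there is $x^*\in X$ such that*

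$$\bar x^k=x^*=\chi(S)x_{(i)}^k/\chi(1)\qquad\text{for all }i\text{ and all }k\ge T.$$

*If $m$ consecutive corrections $\mathbf g^k$ with $k\ge2$ vanish, then all later ones vanish.*

Thus an agent that knows $\chi$ obtains $x^*$ from $2n-1$ of its own iterates.

**Theorem 2** *Let Assumption 1 hold, and suppose that the pair is not underdamped. There are sets satisfying Assumption 2, in dimension $p\le2n+2$, and an initial point such that $\mathbf g^k\ne0$ for all $k\ge2$ and $\bar x^k\notin X$ for all large $k$.*

**Theorem 3** *Let Assumption 1 hold with $\tilde W=(I+W)/2$. If no eigenvector of $W$ has a zero entry, then under Assumption 2 we have $x_{(i)}^k\in X$ for all $i$ and all $k\ge T+C$. Otherwise, there is a problem satisfying Assumption 2 for which infinitely many iterates lie outside $X$.*

### 3.1. The Filter and A Priori Estimates

*Proof of Lemma 1.* Suppose that $\Phi(z)v=0$ for a complex unit vector $v\perp\mathbf 1$. Put $a=v^*Wv$ and $b=v^*\tilde Wv$. Then $z^2-(1+a)z+b=0$, and Assumption 1 gives $0<b<1$ and $0<1+a<1+b$. The Schur–Cohn test yields $|z|<1$.

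In the underdamped case, $\chi>0$ on $[0,\infty)$. Pólya's theorem [18] states that a polynomial positive on $[0,\infty)$ has only positive coefficients after multiplication by a high power of $1+z$. Multiplying further by $1+z+\dots+z^j$ and normalizing, we obtain for every large $m$ a multiple $\psi_m$ of $\chi$ of degree $m$, with $\psi_m(1)=1$ and all coefficients at least $c/m$.

The remainder $r_m$ of $z^{m+1}$ modulo $\chi$ tends to zero geometrically. For large $m$, the polynomial $R=r_m+(1-r_m(1))\psi_m$ therefore has positive coefficients summing to one. Set $P=(z^{m+1}-R)/(z-1)$. It is divisible by $\chi$, and its coefficients are the partial sums of those of $R$. ∎

Through Section 3.3, assume the hypotheses of Theorem 1. Translate and rescale so that $u=0$ and $\rho=1$. Define

$$h_t=\|\mathbf g^t\|,\qquad \tau_k=\sum_{t\ge k}h_t,\qquad \varrho_t^2=\|J\mathbf g^t\|^2+\|\mathbf g^t-\mathbf g^{t+1}\|^2.$$

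Let $G(z)=P(z)\Phi_\perp(z)^{-1}$, extended by zero on $\mathrm{span}\{\mathbf 1\}$. It is a symmetric matrix polynomial of degree $m-2$, positive definite on $\mathbf 1^\perp$ for $z\in[0,1]$.

**Lemma 2** *We have $\tau_1\le\kappa^2/2$, and for $k\ge2$,*

$$\tau_{k+m}\le(1-c\kappa^{-2})\tau_k,\qquad \sum_{t\ge k}\varrho_t^2\le C\tau_k(\tau_k-\tau_{k+m}). \tag{6}$$

*There are $k_0\in[2,C\kappa^2\log\kappa]$ and $\mathbf d=J\mathbf d$ with $\|\mathbf d\|\le1$ such that*

$$\langle\mathbf g^t,\mathbf d\rangle\ge h_t/(2\kappa)\quad\text{for }t\ge k_0. \tag{7}$$

*Proof.* For any solution of the linear system (4), put $E^t=\|\mathbf x^t\|_{\tilde W}^2+\|\mathbf q^t\|^2$. We have

$$\mathbf g^t=\tilde W(\mathbf x^{t-1}-\mathbf x^t)-(I+W-2\tilde W)\mathbf x^t-U\mathbf q^t.$$

Taking the inner product with $2\mathbf x^t$ and using $I+W-2\tilde W\succeq0$ gives

$$E^t+\|\mathbf x^t-\mathbf x^{t-1}\|_{\tilde W}^2+\|U\mathbf x^t\|^2+2\langle\mathbf g^t,\mathbf x^t\rangle\le E^{t-1}. \tag{8}$$

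For P-EXTRA, $E^0\le\|\mathbf x^0\|^2\le\kappa^2$. Since $\mathbf X$ contains the unit ball, (3) gives $\langle\mathbf g^t,\mathbf x^t\rangle\ge h_t$. Hence $E^t\le\kappa^2$ and $\tau_1\le\kappa^2/2$.

Let $\boldsymbol\xi^t$ solve (4) with zero corrections, starting from $(\mathbf x^{k-1},\mathbf q^{k-1})$. Its first $m+1$ terms lie within $\epsilon=C(\tau_k-\tau_{k+m})$ of the corresponding $\mathbf x^t\in\mathbf X$. By (5), $(S-1)P(S)\boldsymbol\xi^t=0$. Thus each later term is a convex combination of the preceding $m+1$ terms, and every term lies within $\epsilon$ of $\mathbf X$.

For $\theta\in[0,1]$, let $\mathbf e^t=\mathbf x^t-(1-\theta)\boldsymbol\xi^t$. Then $\langle\mathbf g^t,\mathbf e^t\rangle\ge(\theta-\epsilon)h_t$. Applying (8) to this difference of solutions gives

$$\sum_{t\ge k}\big(\|\mathbf e^t-\mathbf e^{t-1}\|_{\tilde W}^2+\|U\mathbf e^t\|^2\big)+2(\theta-\epsilon)\tau_k\le\theta^2\kappa^2.$$

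If $0<\epsilon\le1/2$, take $\theta=2\epsilon$ to get $\tau_k\le2\kappa^2\epsilon$. The same bound follows from $\tau_1\le\kappa^2/2$ if $\epsilon>1/2$, and from $\theta\downarrow0$ if $\epsilon=0$. This proves the first part of (6). For the second, take $\theta=0$, so that $\mathbf e^{k-1}=0$, and use (5) with $\Phi(S)=(S-1)^2I+(I-W)(S-1)+U^2$.

Finally, (5) and Lemma 1 give $\|\mathbf x^t-J\mathbf x^k\|\le C\kappa b^{t-k}+C\tau_k$ for $t\ge k$, with $b<1$ depending only on the mixing matrices. By (6), this is at most $1/2$ for all $t\ge k_0$, with suitable $k\le k_0\le C\kappa^2\log\kappa$. Take $\mathbf d=J\mathbf x^k/\kappa$. ∎

### 3.2. A Weighted Inequality

The plan is to show that suitably weighted corrections nearly cancel, which (7) forbids if there are too many of them.

Fix an integer $N\ge3$ with $N\ge C_*\kappa^2\log^5N$. The large constant $C_*$ is chosen last, and no other constant depends on it. In particular, $k_0\le N/8$ and $\tau_{2N+1}\le\tau_N/2$.

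A *weight* is a real sequence $w$ that vanishes for $t\le1$ and is eventually constant. Write $\dot w_t=w_t-w_{t-1}$ and $(Lw)_t=w_{t-1}$. For $\lambda\in[0,1)$, put

$$\mu=1-\lambda,\qquad D=(L-\lambda)/\mu,\qquad \Omega=\{1-2^{-i}\mu:\ 0\le i\le\lceil\log_24N\rceil\}.$$

Define

$$|w|_1=\sum_t|w_t|h_t,\qquad \Gamma(w)^2=\sum_t\big[w_t^2(\varrho_t^2+\mu h_t^2)+\dot w_t^2h_t^2\big],$$

$$V(w)^2=\max_{\beta\in\Omega}\sum_{s\le t}\beta^{t-s}w_sw_t\langle\mathbf g^s,(J+\mu^2I)\mathbf g^t\rangle.$$

For $|z|=1$, let $\hat y(z)=\sum_tw_t\mathbf g^tz^{-t}$, $K_\beta(z)=(1-\beta/z)^{-1}$, and $\|y\|_\mu^2=\|Jy\|^2+\mu^2\|y\|^2$. With integrals taken in normalized arc length, Parseval's identity gives

$$V(w)^2=\max_{\beta\in\Omega}\int\operatorname{Re}K_\beta\,\|\hat y\|_\mu^2.$$

Since $\operatorname{Re}K_\beta>0$, $V$ is a seminorm, as is $\Gamma$. Also, $V(w)\le2|w|_1$.

If $\dot w\ge0$ is supported in $[k_0,N]$, then

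$$|w|_1\le C\kappa V(w). \tag{9}$$

To see this, use $\|\hat y\|_\mu\ge|\langle\hat y,\mathbf d\rangle|$ and (7) with the largest $\beta\in\Omega$, for which $\beta^{2N}\ge1/2$. This gives $V(w)\ge c\kappa^{-1}\sum_{t\le2N}w_th_t$. The last sum equals $\sum_s\dot w_s(\tau_s-\tau_{2N+1})\ge|w|_1/2$.

**Lemma 3** *Every nondecreasing weight satisfies*

$$V(w)\le C\sum_{j=0}^m\Gamma(D^jw)+C\log N\sum_{j=1}^mV(D^jw).$$

*Proof. Step 1: eliminate the iterates.* Put $M(z)=P(z)J+(1-z)^2G(z)$ and $\tilde{\mathbf x}^k=P(S)\mathbf x^k$. By (5),

$$\mathbf v^k:=\tilde{\mathbf x}^{k-1}-\tilde{\mathbf x}^k=M(S)\mathbf g^k.$$

Let $A=\max_{l<m}\pi_l/(\pi_{l+1}-\pi_l)$. Fix $\beta\in\Omega$ and $t$, and put $r=t-m$. The sequence $\omega_k=\beta^{r-k}w_k$, $k\le r$, is nondecreasing, and

$$\sum_{k\le r}\omega_k\mathbf v^k+A\omega_r\mathbf v^r=\sum_{k\le r}\dot\omega_k\tilde{\mathbf x}^{k-1}+\omega_r(A\mathbf v^r-\tilde{\mathbf x}^r).$$

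This is a combination of $\mathbf x^1,\dots,\mathbf x^t$ whose coefficients sum to zero. All coefficients except that of $\mathbf x^t$ are nonnegative, because $A(\pi_{l+1}-\pi_l)\ge\pi_l$. By (3), its inner product with $\mathbf g^t$ is nonpositive.

Multiply this inequality by $w_t$ and sum over $t$. Let $\hat y_j$ be the transform associated with the weight $D^jw$. Define $B_j(z)$ by

$$M(z(\lambda+\mu\zeta))=\sum_{j=0}^mB_j(z)\zeta^j.$$

Since $w_k\mathbf g^{k+l}=(L^lw)_{k+l}\mathbf g^{k+l}$ and $L=\lambda+\mu D$, the transform of $(w_k\mathbf v^k)_k$ is $\sum_jB_j\hat y_j$. Therefore

$$\operatorname{Re}\int\Big\langle\hat y_0,\ z^{-m}(K_\beta+A)\sum_{j=0}^mB_j\hat y_j\Big\rangle\le0. \tag{10}$$

*Step 2: the main term.* Put $\delta=|1-z|$ and $\|y\|_z^2=\|Jy\|^2+(\mu+\delta^2)\|y\|^2$. Parseval's identity gives $\int\|\hat y_j\|_z^2\le C\Gamma(D^jw)^2$. We also have

$$\tfrac12\le|K_\beta|\le\min\Big\{\frac2\delta,\frac1{1-\beta}\Big\},\qquad \operatorname{Re}K_\beta=\Big(1-\beta+\frac{\beta\delta^2}2\Big)|K_\beta|^2. \tag{11}$$

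Here $B_0(z)=M(\lambda z)$. The identity $(1-z)^2=-z\delta^2$ gives $(1-\lambda z)^2=\mu^2-\lambda^2\delta^2+O(\mu\delta+\delta^3)$. Consequently,

$$z^{-m}(K_\beta+A)B_0=K_\beta M(\lambda)-\lambda^2\delta^2K_\beta G(\lambda)+O(1)J+O(\mu+\delta^2).$$

By (11), $\delta^2\operatorname{Re}K_\beta\le4\mu+2\delta^2$. Also, $M(\lambda)\succeq c(J+\mu^2I)$. The real part of the $j=0$ integrand in (10) is thus at least

$$c\operatorname{Re}K_\beta\,\|\hat y_0\|_\mu^2-C\|\hat y_0\|_z^2.$$

*Step 3: the other terms.* For $j\ge1$, we have $B_j=O(\mu)J+O(\mu^2+\mu\delta)$. If $\delta\ge\mu$, the $j$th integrand has modulus at most $C\|\hat y_0\|_z\|\hat y_j\|_z$. If $\delta<\mu$, its modulus is at most $C|K_\beta|\|\hat y_0\|_\mu\|\hat y_j\|_\mu$.

In the latter case, choose $\beta'\in\Omega$ with $1-\beta'$ between $\max\{\delta,1-\beta\}$ and twice that number. By (11),

$$\operatorname{Re}K_{\beta'}\ge\frac{1-\beta'}{(1-\beta'+\delta)^2}\ge\frac{|K_\beta|}{16}.$$

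Thus $|K_\beta|\le16\sum_{\beta'\in\Omega}\operatorname{Re}K_{\beta'}$ for $\delta<\mu$. Since $|\Omega|\le C\log N$, the Cauchy–Schwarz inequality turns (10) into

$$V(w)^2\le C\sum_{j=0}^m\Gamma(D^jw)^2+C\log N\;V(w)\sum_{j=1}^mV(D^jw).$$

The lemma follows. ∎

Repeated averaging makes the last sum negligible.

**Lemma 4** *There is a constant $C_1$ with the following property. Let $0<\lambda<1$, let $\nu\ge C_1\mu^{-1}\log^2N$ be an integer, and let $w$ be a weight with $\dot w\ge0$ supported in $[k_0,N-\nu]$. For $w^\theta=(L/\lambda)^\theta w$, $\theta=0,\dots,\nu$, we have*

$$\min_\theta|w^\theta|_1\le C\kappa\max_\theta\Gamma(w^\theta)+C\kappa N^{-2}\max_\theta|w^\theta|_1.$$

*Proof.* Put $\Lambda=L/\lambda$ and $\mathcal A=r^{-1}(1+\Lambda+\dots+\Lambda^{r-1})$, where $r=\lceil C_0\mu^{-1}\log N\rceil$ and $C_0$ is large. Then

$$D\mathcal A=\frac{\lambda}{\mu r}(\Lambda^r-1).$$

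For $1\le j\le m$, the operator $D^j\mathcal A^m$ is therefore a polynomial in $\Lambda$ of degree at most $mr$, and the absolute values of its coefficients sum to at most $2/(\mu r)\le1$.

Let $V_k=\max\{V(\mathcal A^{km}w^\theta):0\le\theta\le\nu-kmr\}$. For large $C_0$, Lemma 3 gives

$$V_k\le C\max_\theta\Gamma(w^\theta)+\tfrac12V_{k-1}.$$

For large $C_1$, we may iterate this up to $k=\lceil2\log_2N\rceil$. Now use $V_0\le2\max_\theta|w^\theta|_1$, and apply (9) to $\mathcal A^{km}w$, which is a convex combination of the $w^\theta$. ∎

### 3.3. Proof of Theorem 1

Suppose that $\tau_N>0$. We classify times by the local decay rate of $\tau$ and show that every class is small.

*Labels.* Let $H=\lceil3C_1\log^2N\rceil+6$ and $\lambda_0=1-c_0\kappa^{-2}$, with $c_0$ small. Define

$$\mu_i=1-\lambda_i,\qquad \lambda_{i+1}=\lambda_i(1-\mu_i/H),\qquad \ell_i=\lceil H/\mu_i\rceil.$$

Stop at the first $i_*$ with $\lambda_{i_*}\le N^{-2}$. At each step, $\lambda_i/\mu_i$ shrinks by a factor of at least $1+1/(2H)$, so $i_*\le CH\log N$. Also, $\mu_i\le\mu_{i+1}\le2\mu_i$ and $\ell_0\le N/8$.

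Call a time $t\in[N/4,3N/4]$ *$i$-falling* if

$$\sum_{t\le s<t+\ell_i}\lambda_i^{-s}\tau_s\le\sum_{t-\ell_i\le s<t}\lambda_i^{-s}\tau_s.$$

For small $c_0$, (6) gives $\tau_{s+\ell_0}\le\lambda_0^{\ell_0}\tau_s$, so every such time is $0$-falling. Label $t$ by the largest $i\le i_*$ for which it is $i$-falling. Let $\mathcal T_i$ be the set of times with label $i$. We claim that

$$|\mathcal T_i|\le CH\kappa^2. \tag{12}$$

*The case $i<i_*$.* Write $\lambda=\lambda_i$ and $\mu=\mu_i$. Select greedily $a_1<b_1<\dots<a_Q<b_Q$ in $\mathcal T_i$, with gaps at least $2\ell_i$ and $|\mathcal T_i|\le4\ell_i(Q+1)$. Put

$$F_s=\lambda^{-s}\tau_s,\qquad Z_q=\sum_{a_q\le s<b_q}F_s,\qquad I_q=[a_q-\ell_{i+1},\,b_q+\ell_i).$$

The intervals $I_q$ are disjoint. The time $b_q$ is $i$-falling, the time $a_q$ is not $(i+1)$-falling, and $(\lambda_i/\lambda_{i+1})^{2\ell_{i+1}}\le C$. Hence

$$\sum_{s\in I_q}F_s\le CZ_q. \tag{13}$$

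Since $b_q$ is $i$-falling, we also have $\tau_{b_q+\ell_i-1}\le\lambda^{\ell_i}\tau_{b_q-\ell_i}$. Thus $\tau$ at least halves across each $I_q$.

Let $d=\lfloor1/\mu\rfloor$ and $\nu=\ell_{i+1}-d$. Then $\nu\ge H/(3\mu)$ and $\lambda^{-(d-1)}\le e$. Define $w$ by $\dot w_s=\lambda^{-s}/Z_q$ on $[a_q-\nu,b_q)$ for each $q$, with zero increments elsewhere.

The increments of $w^\theta$ are given by the same formula on the windows $[a_q-\nu+\theta,b_q+\theta)$. Each window contains $[a_q,b_q)$ and lies in $I_q$, even after a left shift by up to $d$. Since $|w^\theta|_1=\sum_s\dot w_s^\theta\tau_s$, (13) gives

$$Q\le|w^\theta|_1\le CQ.$$

We next bound $\Gamma(w^\theta)$. Averaging the second part of (6) over $k\in(s-d,s]$, and using $\sum_{t\ge s}h_t^2\le\tau_s^2$, gives

$$\sum_{t\ge s}(\varrho_t^2+\mu h_t^2)\le C\mu\,\tau_{s-d+1}^2. \tag{14}$$

By (13), the sum of $\dot w_s^\theta\tau_{s-d+1}$ over one window is at most $C$. Using the halving of $\tau$, we obtain

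$$\sum_t(w_t^\theta)^2(\varrho_t^2+\mu h_t^2)\le C\mu\sum_{s\le s'}\dot w_s^\theta\dot w_{s'}^\theta\tau_{s'-d+1}^2\le C\mu\sum_{q\le q'}2^{q-q'}\le C\mu Q.$$

Moreover, $F_s\le eF_{s-j}$ for $0\le j<d$, so (13) gives $\dot w_s^\theta\tau_s\le C\mu$. Therefore $\sum_s(\dot w_s^\theta h_s)^2\le C\mu Q$, and $\Gamma(w^\theta)^2\le C\mu Q$.

Lemma 4 now yields $Q\le C\kappa\sqrt{\mu Q}+C\kappa N^{-2}Q$, so $Q\le C\kappa^2\mu$. Since $1/\mu\le\kappa^2/c_0$, (12) follows.

*The case $i=i_*$.* Every time in $\mathcal T_{i_*}$ is within $2H$ of a time $s$ with $\tau_{s+1}\le N^{-2}\tau_s$. Let $t_1<\dots<t_Q$ be all such $s$ in $[k_0,N]$. Give $w$ the increments $1/\tau_{t_q}$ at these times, and take $\lambda=0$, so that $D=L$.

Then $|w|_1=Q$, and $|L^jw|_1\le QN^{-2}$ for $j\ge1$. Both $L^jw$ and its increments are bounded by $w$. Thus (14), with $d=\mu=1$, gives

$$\Gamma(L^jw)^2\le C\sum_{q\le q'}\tau_{t_{q'}}/\tau_{t_q}\le CQ.$$

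Lemma 3 and (9) yield $Q\le C\kappa(\sqrt Q+QN^{-2}\log N)$. Hence $Q\le C\kappa^2$, which proves (12).

*Conclusion.* Summing (12) over the labels gives $N\le C\kappa^2\log^5N$. This is a contradiction for large $C_*$. Thus $\tau_T=0$ for some $T\le C\kappa^2\log^5\kappa$.

For $k\ge T$, (5) shows that $\bar x^k$ is a constant $x^*$ and that $\chi(S)(I-J)\mathbf x^k=0$. This proves the formula for $x^*$. By Lemma 1, $x_{(i)}^k\to x^*$, so $x^*\in X_i$ for every $i$. Finally, if $\tau_k=\tau_{k+m}$ with $k\ge2$, then (6) forces $\tau_k=0$. ∎

### 3.4. Proof of Theorem 2

We first construct sequences $\boldsymbol\xi^k,\boldsymbol\eta^k\to0$, with $\boldsymbol\eta^k\ne0$, having four properties:

- **(a)** $\Phi(S)\boldsymbol\xi^k=\boldsymbol\eta^{k+1}-\boldsymbol\eta^{k+2}$ for $k\ge1$.
- **(b)** $\langle\eta_{(i)}^k,\xi_{(i)}^s-\xi_{(i)}^k\rangle\le0$ for all $i$ and all $s,k\ge1$.
- **(c)** Some vector $d_0$ satisfies $\langle\eta_{(i)}^k,d_0\rangle\ge c\|\eta_{(i)}^k\|$ for all $i,k$.
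- **(d)** For large $k$, $\bar\xi^k$ violates an inequality $\langle\eta_{(i)}^t,x-\xi_{(i)}^t\rangle\le0$ with $t\ge3$.

Multiplying (a) by $J$ and using convergence to zero gives $J(\boldsymbol\xi^k-\boldsymbol\xi^{k+1})=J\boldsymbol\eta^{k+1}$.

*Case 1: $\Phi(\lambda)\not\succeq0$ for some $\lambda\in(0,1)$.* At the infimum of these $\lambda$, the matrix $\Phi$ is positive semidefinite with positive row sums, so its diagonal is positive. Since $\Phi(1)$ is irreducible, $\Phi(\lambda)$ is irreducible for all but finitely many $\lambda$. We can therefore choose $\lambda\in(0,1)$ so that $F=\Phi(\lambda)$ is irreducible, has positive diagonal, and has a negative eigenvalue.

The convex cone $\{\operatorname{diag}(FZ):Z\succeq0\}$ is all of $\mathbb R^n$. Otherwise, separation gives a diagonal $\Theta\ne0$ with $\Theta F+F\Theta\succeq0$. The diagonal entries force $\Theta\succeq0$. If $\Theta_{ii}=0$, then row $i$ of $\Theta F+F\Theta$ vanishes, so $F_{ij}\Theta_{jj}=0$ for all $j$. Irreducibility thus forces $\Theta\succ0$. Testing on an eigenvector of $F$ with negative eigenvalue gives a contradiction.

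Choose $Y\in\mathbb R^{n\times n}$ with $\operatorname{diag}(FYY^{\mathrm T})=-(1-\lambda)^2\mathbf 1$. Put $\mathbf y=[\mathbf 1,Y]$ and $\mathbf a=F\mathbf y$. Then $\langle a_{(i)},y_{(i)}\rangle=0$, and every $a_{(i)}$ has a positive first coordinate. The sequences

$$\boldsymbol\xi^k=\lambda^k\mathbf y,\qquad \boldsymbol\eta^k=\lambda^{k-1}\mathbf a/(1-\lambda)$$

satisfy (a)–(c). Property (d) follows from $\sum_i\langle a_{(i)},\bar y\rangle=n(1-\lambda)^2\|\bar y\|^2>0$.

*Case 2: $\Phi\succeq0$ on $(0,1)$, and $\Phi(\lambda)v=0$ for some $\lambda\in(0,1)$ and $v\ne0$.* The quadratic form of $\Phi'(\lambda)$ vanishes on the null space of $\Phi(\lambda)$. Hence $\Phi(\lambda)v'=-\lambda\Phi'(\lambda)v$ has a solution $v'$. Normalize so that $v_i=1$ and $v_i'=0$ for some $i$. The sequence $\lambda^k[kv+v',\,v]$ is annihilated by $\Phi(S)$, and its $i$th row is $\lambda^k(k,1)$.

Put $\theta=1/\log(1/\lambda)$ and $y_k=(1,\theta-k)$. The function $\phi(r)=\lambda^r(r+\theta)$ has its unique maximum at $0$. For integers $s\ne k$, with $j=\min\{s,k\}$, it follows that

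$$\langle y_k,\lambda^k(k,1)-\lambda^s(s,1)\rangle=\lambda^k(\phi(0)-\phi(s-k))\ge c\lambda^j(1+k-j). \tag{15}$$

Choose $\sigma\in(0,\lambda)$ with $\Phi(\sigma)$ invertible. Let $\eta_{(i)}^k=\epsilon\sigma^ky_k$, and let all other rows vanish. Equation (a) has a particular solution of the form $\epsilon\sigma^k(\mathbf a_0+k\mathbf a_1)$. Add it to $\lambda^k[kv+v',v]$ to obtain $\boldsymbol\xi^k$.

This changes the left side of (15) by at most $C\epsilon kj\sigma^j\le C\epsilon j^2\sigma^j(1+k-j)$. So (b) holds for small $\epsilon>0$. Property (c) holds with $d_0=(\theta+1,-1)$. For large $k$, the second coordinate of $\bar\xi^k=\sum_{t>k}\bar\eta^t$ is negative. Since $y_t/t\to(0,-1)$, this gives (d).

*Matching the initialization.* We need a solution $Z^k\in\mathbb R^{n\times n}$, $k\ge1$, of $\Phi(S)Z^k=0$ and $JZ^k=0$ such that $Z_{ii}^2\ge Z_{ii}^k+1$ for all $i$ and $k\ne2$. (Superscripts are time indices.) To construct column $i$, take a solution in $\mathbf 1^\perp$ whose $i$th entry starts with $0,1$. It tends to zero, so we can shift time to place its last maximum at $k=2$. Then subtract a small multiple of a solution whose $i$th entry starts with $1,0$, and rescale.

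For a large number $A$, define

$$\mathbf x^1=[\boldsymbol\xi^1,\ AZ^1+\tilde W^{-1},\ \mathbf 1],\qquad \mathbf x^k=[\boldsymbol\xi^k,\ AZ^k,\ 0]\quad(k\ge2),$$

$$\mathbf g^2=[\boldsymbol\eta^2,\ I,\ \mathbf 1],\qquad \mathbf g^k=[\boldsymbol\eta^k,\ 0,\ 0]\quad(k\ge3).$$

These sequences satisfy (5) for $k\ge1$. In particular, $J(W\mathbf x^1-\mathbf x^2-\mathbf g^2)=0$, so we can solve

$$(\tilde W-W)\mathbf x^0=W\mathbf x^1-\mathbf x^2-\mathbf g^2.$$

Add a large multiple $A'\mathbf 1$ to the last column of $\mathbf x^0$, and put $\mathbf g^1=W\mathbf x^0-\mathbf x^1$. The linear updates of P-EXTRA now hold with $\mathbf x^{k-1/2}=\mathbf x^k+\mathbf g^k$.

Define

$$X_i=\{x:\langle g_{(i)}^k,x-x_{(i)}^k\rangle\le0\text{ for all }k\ge1\}.$$

Every $x_{(i)}^s$ with $s\ge1$ lies in $X_i$. Indeed, the inequalities with $k\ge3$ follow from (b), the one with $k=2$ holds for large $A$, and the one with $k=1$ then holds for large $A'$. Thus $\Pi(\mathbf x^k+\mathbf g^k)=\mathbf x^k$, and this is a run of P-EXTRA.

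For small $\epsilon'>0$, the vector $d_1=(\epsilon'd_0,0,1)$ satisfies $\langle g_{(i)}^k,d_1\rangle\ge c\|g_{(i)}^k\|$ for all $i,k$. Since the iterates are bounded, a large negative multiple of $d_1$ is interior to $X$. Property (d) completes the proof. ∎

### 3.5. Proof of Theorem 3 and Optimality in $\kappa$

*Proof of Theorem 3.* Suppose that no eigenvector of $W$ has a zero entry. Then its eigenvalues are simple. Each eigenvalue $\omega\ne1$ contributes the conjugate zeros $(1+\omega\pm\sqrt{\omega^2-1})/2$ to $\chi$, so these zeros are distinct. Let $v^z$ be the real eigenvector associated with the zero $z$, chosen to be the same for $z$ and $\bar z$. For $k\ge T$, there are complex vectors $a_z$ with

$$x_{(i)}^k-x^*=\sum_zz^{k-T}v_i^za_z.$$

Fix agents $i,j$. Let $b_t$ be the real polynomial of degree less than $2n-2$ with $b_t(z)=z^tv_i^z/v_j^z$ at every zero of $\chi$. Since $P(S)x_{(j)}^T=P(1)x^*$, we have

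$$x_{(i)}^{T+t}=\Big[b_t+(1-b_t(1))\frac{P}{P(1)}\Big](S)\,x_{(j)}^T.$$

The coefficients of $b_t$ tend to zero at a rate depending only on $W$. For $t\ge C$, the right side is therefore a convex combination of points of $X_j$.

Conversely, let an eigenvector $v$ have $v_j=0$. Then $v\perp\mathbf 1$. Take $p=1$, $\mathbf x^0=v$, $X_j=[0,\infty)$, and all other sets equal to $\mathbb R$. No projection is active. The iterates are multiples of $v$, and infinitely many are nonzero because the recursion is invertible. Each nonzero one has a negative entry. ∎

The exponent $2$ in Theorem 1 cannot be lowered, by a standard chain construction in the manner of [19]. Let $X_1$ impose $x_1\ge1$ and $x_{j+1}\ge x_j/2$ for even $j$. Let $X_2$ impose $x_{j+1}\ge x_j/2$ for odd $j$, and let the other sets be $\mathbb R^p$. The unit ball around $(4,\dots,4)$ is feasible, so $\mathbf x^0=0$ gives $\kappa=2+4\sqrt{np}$.

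Consider any *linear-span* method, whose queries and output are linear combinations of projections computed in earlier rounds anywhere in the network. Each set constrains disjoint blocks of at most two coordinates. After $k$ rounds, only the first $k$ coordinates can therefore be nonzero. Every feasible point has $p$ positive coordinates, so at least $p=(\kappa-2)^2/(16n)$ rounds are required.

## 4. NUMERICAL EXAMPLE

Take $n=2$, $W=J$, $\tilde W=(I+J)/2$, $X_1=[0,\infty)$, $X_2=\mathbb R$, and $\mathbf x^0=(-1,-1)^{\mathrm T}$. Projected consensus, $\mathbf x^{k+1}=\Pi(W\mathbf x^k)$, gives $\bar x^k=-2^{-k}$, which is never feasible. P-EXTRA gives the following exact values.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $x_{(1)}^k$ | 0 | 0 | 0 | 0 | 0 | 0 | 9/64 |
| $x_{(2)}^k$ | −1 | −1/2 | 0 | 3/8 | 9/16 | 9/16 | 27/64 |
| $g_{(1)}^k$ | −1 | −1/2 | −1/2 | −3/8 | −3/16 | 0 | 0 |

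The last active projection occurs at $k=5$, and the average then stays at $9/32$. Here $\chi(z)=z^2-z+1/2$, so either agent recovers this value as $2x_{(i)}^7-2x_{(i)}^6+x_{(i)}^5$.
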